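# STRONG CONVERGENCE OF MEANS AND MANN ITERATES FOR AMENABLE SEMIGROUPS: THE ROLE OF MINIMAL LEFT IDEALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mann's iteration along a left regular sequence of means converges weakly for every nonexpansive semigroup with a common fixed point in a Hilbert space. We ask which abstract semigroups force it to converge strongly. For countable left amenable semigroups, with parameters allowed to range over $[a,1]$, $a>0$, a minimal left ideal is necessary. If such an ideal contains an idempotent, it is a group, and a condition on the orthogonal representations of this group is necessary and sufficient. We also prove that a countable amenable semigroup satisfies the nonlinear ergodic theorem in norm, for all such actions, if and only if it has a minimal left ideal. For any prescribed parameters in $[a,1]$, a countable commutative semigroup forces strong convergence of the iteration exactly when it has a minimal ideal, while strong convergence can fail for a finitely presented amenable group of linear isometries.

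## 1. Introduction

Let $S$ be a semigroup and $C$ a nonempty closed convex subset of a real Hilbert space $H$. By an *action* we mean a family of nonexpansive mappings $T(s):C\to C$ which satisfies $T(st)=T(s)T(t)$ and has a common fixed point. For a mean $\mu$ on $\ell^\infty(S)$, the mapping $T(\mu):C\to C$ is defined by
$$\langle T(\mu)x,y\rangle=\mu_s\langle T(s)x,y\rangle .$$
Write $(l_tf)(s)=f(ts)$ and $(r_tf)(s)=f(st)$. A sequence of means is *left regular* if $\|l_t^*\mu_n-\mu_n\|\to0$ for every $t$. It is *regular* if also $\|r_t^*\mu_n-\mu_n\|\to0$ for every $t$.

A *Mann sequence* is given by $x_1\in C$ and
$$x_{n+1}=M_nx_n,\qquad M_n=(1-\alpha_n)I+\alpha_nT(\mu_n),\tag{1.1}$$
where $\{\mu_n\}$ is left regular and $\{\alpha_n\}\subset[a,1]$ for some $a>0$. We say that $S$ has the *strong Mann property* if all Mann sequences of all its actions converge strongly.

Iterations of this type go back to Atsushiba and Takahashi [1]. Saeidi [16] combined them with variational inequalities and equilibrium problems. He obtained strong convergence for $\alpha_n\in[a,1]$ by adding a hybrid projection step, and weak convergence without that step when $\sup\alpha_n<1$. His hypotheses on the semigroup are the same in both theorems. This suggests our question: *for which semigroups is the hybrid step unnecessary for strong convergence?* The same question arises for the averages $T(\mu_n)x$, which converge weakly for regular means by the theorems of Baillon [2] and Rodé [15].

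The nonlinear counterexamples to strong convergence that we know of concern $\mathbb N$ and $\mathbb R_+$; see [11, 3, 12] and the recent papers of Bauschke and Tung [4, 5]. The usual positive results restrict the mappings, for instance to odd or asymptotically isometric ones [8].

For linear group actions, Björklund and Fish [6] studied averages over left Følner sets. Call a group $G$ *flabby* if there are an orthogonal representation $\pi$, a non-invariant vector $w$ and elements $g_k\in G$ such that
$$\|\pi(tg_k)w-\pi(g_k)w\|\to0,\qquad\forall t\in G.\tag{1.2}$$
For countable amenable groups this reformulates [6, Definition 1.5]. Björklund and Fish proved norm convergence for countable amenable groups with no ICC quotient, and showed that the finitary symmetric group is flabby.

We prove the following for a countable left amenable semigroup $S$.

* If $S$ has no minimal left ideal, it lacks the strong Mann property. The failure occurs for any parameters with $\limsup\alpha_n=1$ (Theorem 4.1).
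* If a minimal left ideal contains an idempotent, it is a group $G$, and $S$ has the strong Mann property if and only if $G$ is not flabby (Theorem 3.2).
* If $S$ is amenable, Rodé's theorem holds in norm for all actions if and only if $S$ has a minimal left ideal (Corollary 5.1).
* For commutative $S$ the answer does not depend on the parameters (Corollary 5.3). For Houghton's groups, strong convergence of (1.1) can fail for any parameters, even with regular means (Theorem 4.3).

The main construction, Theorem 4.1, needs neither cancellation nor a homomorphism to $\mathbb R_+$. The cases left open are listed in Remark 5.5.

## 2. Preliminaries

We write $S^1$ for $S$ with an identity adjoined, and regard probability measures on $S$ as means. For these, $l_t^*\mu=\delta_t*\mu$ and $r_t^*\mu=\mu*\delta_t$. In particular, convolution on the right preserves left regularity.

Left regular means satisfy $\mu_n(tS)\to1$, so their existence implies that any two right ideals meet. Regular means also satisfy $\mu_n(St)\to1$, and then any two left ideals meet.

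**Lemma 2.1** ([10]). *A countable left amenable (resp. amenable) semigroup has a left regular (resp. regular) sequence of finitely supported probability measures.*

The next lemma is essentially in [1, 16]. We include a proof, using the variance identity as in [17], to cover $\alpha_n=1$.

**Lemma 2.2.** *Every Mann sequence satisfies $\|T(t)x_n-x_n\|\to0$ for all $t\in S$, and converges weakly to a common fixed point.*

*Proof.* If $p$ is a common fixed point, then $\|x_n-p\|$ is nonincreasing. Put $D=2\|x_1-p\|$ and $y=T(\mu_n)x_n$. Then
$$\begin{aligned}(\mu_n)_s\|T(s)x_n-y\|^2+\|y-T(t)y\|^2&=(\mu_n)_s\|T(s)x_n-T(t)y\|^2\\&\le(\mu_n)_s\|T(ts)x_n-T(t)y\|^2+D^2\|l_t^*\mu_n-\mu_n\|.\end{aligned}$$
Since $T(t)$ is nonexpansive, $\|y-T(t)y\|^2\le D^2\|l_t^*\mu_n-\mu_n\|$. Moreover,
$$a\|x_{n+1}-y\|^2\le\alpha_n(1-\alpha_n)\|x_n-y\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2\to0 .$$
This gives the first assertion. Demiclosedness of $I-T(t)$ and Opial's lemma give the second. ∎

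Because each $M_n$ is nonexpansive, any sequence $\{y_n\}\subset C$ satisfies
$$\|x_n-y_n\|\le\|x_m-y_m\|+\sum_{j=m}^{n-1}\|M_jy_j-y_{j+1}\|,\qquad n\ge m.\tag{2.1}$$

The following lemma is the classical monotonicity of the Hellinger distance, written as a statement about nonexpansive mappings.

**Lemma 2.3.** *Let $Q$ be a positive, integral preserving linear operator on $L^1(\lambda)$. Then $\widehat Qf=(Q(f^2))^{1/2}$ defines a norm preserving nonexpansive mapping of $L^2(\lambda)$. For two such operators, $\widehat{QQ'}=\widehat Q\,\widehat{Q'}$.*

*Proof.* Only nonexpansiveness needs proof. Since $Q((rf-g)^2)\ge0$ for all rational $r$, we have $Q(fg)\le\widehat Qf\cdot\widehat Qg$ almost everywhere. Integration gives $\langle f,g\rangle\le\langle\widehat Qf,\widehat Qg\rangle$, and norms are preserved. ∎

**Lemma 2.4** (Tarski; [18, Theorem 9.1]). *Let $u$ be an element of a commutative monoid such that $u^{m+1}$ divides $u^m$ for no $m$. Then there is a homomorphism $h$ into $([0,\infty],+)$ with $h(u)=1$.*

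We also use Schoenberg's theorem that $\exp(-\|q-q'\|^2)$ is a positive definite kernel on any Hilbert space.

## 3. Strong Convergence

We begin with the averages.

**Theorem 3.1.** *Suppose that $S$ has a minimal left ideal $L$, and let $\{\mu_n\}$ be regular. Then $\{T(\mu_n)x\}$ converges strongly for every action and every $x\in C$.*

*Proof.* Translate so that $0$ is a common fixed point.

**Step 1.** Fix $s_0\in L$ and let $H_0$ be the closed span of $T(s_0)C$. There are linear isometries $V_s:H_0\to H$ for $s\in L$, and $U_t:H_0\to H_0$ for $t\in S$, such that
$$V_sT(s_0)y=T(s)y\quad(y\in C),\qquad V_sU_t=V_{st}.$$

*Proof of Step 1.* Each $Lt$ is a minimal left ideal and meets $L$, so $Lt=L$. If $s,s'\in L$, then $s'\in Ss$ and $s\in Ss'$. Hence $\|T(s)y-T(s)y'\|$ does not depend on $s\in L$. Since $0$ is fixed, neither does $\langle T(s)y,T(s)y'\rangle$. This defines $V_s$. The isometry $U_t=V_{s_0t}$ sends $T(s_0)y$ to $T(s_0)T(t)y$, so it has the required properties.

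**Step 2.** The sequence $\{T(\mu_n)x\}$ converges strongly.

*Proof of Step 2.* Write $T(s_0)x=\xi+\eta$, where $\eta$ lies in the closed span of the ranges of all $I-U_t$, and $\xi\in H_0$ is orthogonal to that span. Then $U_t^*\xi=\xi$, and hence $U_t\xi=\xi$. Thus $V_s\xi=V_{st}\xi$. Since right ideals meet, $z=V_s\xi$ does not depend on $s\in L$.

Define linear contractions $B_n\zeta=\int_LV_s\zeta\,d\mu_n(s)$. As $\mu_n(L)\to1$, we have $B_n\xi\to z$ and
$$\|B_n(I-U_t)\|\le\|r_t^*\mu_n-\mu_n\|+\mu_n(S\setminus L)\to0 .$$
Therefore $B_n\eta\to0$. Finally,
$$\|T(\mu_n)x-B_nT(s_0)x\|\le\mu_n(S\setminus L)\|x\|\to0.\qquad∎$$

For Mann sequences a second condition appears.

**Theorem 3.2.** *Let $S$ be a countable left amenable semigroup with a minimal left ideal $G$ containing an idempotent $e$. Then $G$ is a group, and $S$ has the strong Mann property if and only if $G$ is not flabby.*

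*Proof.*

**Step 1.** $G$ is a group with identity $e$, and $s\mapsto se$ is a homomorphism of $S$ onto $G$.

*Proof of Step 1.* By minimality $G=Se$, and $e\in Sg$ for every $g\in eSe$. So every element of the monoid $eSe$ has a left inverse in it, and $eSe$ is a group. Given $s$, choose $t,t'$ with $set=et'$. Multiplying on the right by $e(ete)^{-1}$ gives $se\in eS$. Thus $se=ese$, which proves both assertions.

**Step 2.** To prove the strong Mann property, it suffices to treat sequences starting in $C_0=Fix(T(e))$.

*Proof of Step 2.* The set $C_0$ is closed and convex. On it $T(s)=T(ese)$, so it is invariant. The convex function $d(x)=\operatorname{dist}(x,C_0)$ satisfies $d(T(s)x)\le d(x)$, and $d(T(s)x)=0$ for $s\in eS$. Consequently
$$d(x_{n+1})\le(1-a\mu_n(eS))\,d(x_n),$$
and $d(x_n)\to0$. Restart the iteration at time $m$ from $P_{C_0}x_m$. By (2.1), the new sequence stays within $d(x_m)$ of $\{x_n\}_{n\ge m}$. If all the restarted sequences converge strongly, then $\{x_n\}$ is Cauchy.

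**Step 3.** If $G$ is not flabby, every Mann sequence in $C_0$ converges strongly.

*Proof of Step 3.* Place a common fixed point at $0$. The group $G$ acts on $C_0$ by isometries fixing $0$. This action extends to an orthogonal representation $\pi$ on the closed span of $C_0$. Let $P$ be the projection onto the invariant vectors. Then $Px_n$ is constant. Put $y_n=x_n-Px_n$, so that $\|y_n\|$ decreases to some $r\ge0$.

For $m\ge n$ we have $y_m\in\overline{co}\,\pi(G)y_n$. Hence $\sup_g\langle\pi(g)y_n,y_m\rangle\ge\|y_m\|^2$, that is,
$$\inf_{g\in G}\|\pi(g)y_n-y_m\|^2\le\|y_n\|^2-\|y_m\|^2 .$$
Choose $n_1<n_2<\cdots$ and $h_k\in G$ with $\|\pi(h_k)y_{n_k}-y_{n_{k+1}}\|<2^{-k}$. Set $g_1=e$ and $g_{k+1}=h_kg_k$. Then $\pi(g_k)^{-1}y_{n_k}$ converges to a vector $w$ with $\|w\|=r$ and $Pw=0$.

Since $\pi(g_k)w-y_{n_k}\to0$, Lemma 2.2 gives (1.2). Thus $w$ is invariant, and $r=0$.

**Step 4.** If $G$ is flabby, $S$ lacks the strong Mann property.

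*Proof of Step 4.* In (1.2) we may assume that $\pi$ has no nonzero invariant vector and that $\|w\|=1$. Put $T(s)=\pi(se)$, and take a left regular sequence $\{\rho_k\}$ from Lemma 2.1. After passing to a subsequence of $\{g_k\}$, the vectors $w_k=\pi(g_k)w$ satisfy
$$\|T(\rho_k)w_k-w_k\|\le2^{-k-1}.$$
Let $g_0=e$, $\mu_k=\rho_k*\delta_{g_kg_{k-1}^{-1}}$, $\alpha_k=1$ and $x_1=w$. By (2.1), $\|x_{k+1}-w_k\|\le1/2$, so $\|x_k\|\ge1/2$. By Lemma 2.2, $x_k\rightharpoonup0$. ∎

The condition on $G$ can often be checked by an elementary argument.

**Lemma 3.3.** *A virtually solvable group is not flabby.*

*Proof.* Such a group has a finite series of normal subgroups with abelian or finite factors. We prove the following by induction on its length: if $G$ acts isometrically on a pseudometric space and $d(tg_ky,g_ky)\to0$ for all $t$, then $d(gy,y)=0$ for all $g$.

Let $A$ be the first nontrivial term of the series. Apply the induction hypothesis to $G/A$ acting on the space of $A$-orbits. This gives $\inf_{b\in A}d(gy,by)=0$ for every $g$. It remains to show that $d(ty,y)=0$ for $t\in A$.

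If $A$ is finite, normality gives $d(ty,y)\le\max_{b\in A}d(bg_ky,g_ky)\to0$. If $A$ is abelian, choose $b_k\in A$ with $d(g_ky,b_ky)\to0$. Then $d(ty,y)=d(tb_ky,b_ky)\to0$. ∎

## 4. Weak Convergence

The Mann sequences in this section converge weakly by Lemma 2.2, but not strongly. The first theorem is our main result. Its proof uses square roots of infinite product measures, a device due to Kakutani [13].

**Theorem 4.1.** *Let $S$ be a countable left amenable semigroup with no minimal left ideal. Let $\{\alpha_n\}\subset[a,1]$ satisfy $\limsup\alpha_n=1$, and let $\{\rho_n\}$ be a left regular sequence of probability measures on $S$.*

*Then there are an action on a separable Hilbert space, a point $x$, and a left regular sequence $\{\mu_n\}$ of finitely supported means such that neither $\{T(\mu_n)x\}$ nor the sequence (1.1) with $x_1=x$ has a strongly convergent subsequence.*

*If $\{\rho_n\}$ is regular, we can also arrange that $\{\mu_n\}$ is regular and that $\{T(\rho_n)x\}$ does not converge strongly.*

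*Proof.* Changing $\rho_n$ by $o(1)$ in norm, we may assume that it is finitely supported. For a finite set $F\subset S$ put
$$I_F=\{s\in S:S^1s\cap F=\varnothing\}.$$

**Step 1.** $I_F$ is a left ideal disjoint from $F$, and it meets $Sf$ for every $f\in S$.

*Proof of Step 1.* Only the last assertion needs proof. Choose $g\in Sf$ for which $S^1g\cap F$ has the least cardinality, and suppose that this set contains a point $f'$. For every $h\in S^1f'$, minimality gives $S^1h\cap F=S^1g\cap F$. Hence $f'\in S^1h$ and $S^1h=S^1f'$. So $S^1f'$ is a minimal left ideal, a contradiction. Therefore $g\in I_F$.

Let $Z_F$ be obtained from $S$ by collapsing $I_F$ to a single point $o$. Left multiplication makes $Z_F$ an $S$-set in which $o$ is fixed. By Step 1, any point can be sent to $o$. Given finitely many points in finitely many such sets, one element of $S$ sends them all to $o$: send the first point to $o$, then the image of the second, and so on.

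Choose $1=n_0<n_1<\cdots$ and a decreasing sequence $\varepsilon_k>0$ such that
$$\sum_{k\ge1}(1-\alpha_{n_k})<\frac1{16},\qquad\sum_{k\ge0}(n_{k+1}-n_k)\varepsilon_k<\frac18.\tag{4.1}$$
Put $\theta_0=\rho_1$. Given finitely supported probability measures $\theta_0,\dots,\theta_{k-1}$, make the following choices in order.

1. Choose a finitely supported probability measure $\nu_k$ such that
$$\|\delta_t*\nu_k-\nu_k\|\le2^{-k}\varepsilon_{k-1}^2,\qquad\forall t\in\bigcup_{i<k}\operatorname{supp}\theta_i.$$
Let $F_k$ be its support.
2. Choose $t_k\in S$ with $t_kF_j\subset I_{F_j}$ for all $j\le k$.
3. Put $\theta_k=\rho_{r(k)}*\delta_{t_k}$, where $r(k)\ge k$. If $\{\rho_n\}$ is regular, take $r(k)$ so large that $\|\theta_k-\rho_{r(k)}\|\le1/k$.

Set $\mu_n=\theta_k$ for $n_k\le n<n_{k+1}$. This sequence is left regular, and it is regular when $\{\rho_n\}$ is.

**Step 2.** There are a norm preserving action and an orthonormal sequence $\{w_k\}_{k\ge0}$ such that
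$$\|T(\theta_k)w_l-w_k\|\le\varepsilon_k,\qquad0\le l\le k.\tag{4.2}$$

*Proof of Step 2.* Let $S$ act diagonally on $Z=\prod_{j\ge1}Z_{F_j}$, and consider the probability measures
$$m_k=\underbrace{\delta_o\otimes\cdots\otimes\delta_o}_{k}\otimes\nu_{k+1}\otimes\nu_{k+2}\otimes\cdots .$$
They are mutually singular, since $\nu_j(\{o\})=0$.

Let $\lambda$ be a convex combination, with positive weights, of the countably many image measures $t_*m_k$, where $t\in S^1$ and $k\ge0$. Then $t_*\lambda\ll\lambda$ for every $t$. The operators
$$Q_tf=\frac{d\,t_*(f\lambda)}{d\lambda}$$
on $L^1(\lambda)$ are positive, preserve integrals, and satisfy $Q_{st}=Q_sQ_t$. By Lemma 2.3, $T(t)=\widehat{Q_t}$ is an action on the separable space $L^2(\lambda)$, with common fixed point $0$. The vectors $w_k=(dm_k/d\lambda)^{1/2}$ are orthonormal.

Let $t\in\operatorname{supp}\theta_k$ and $l\le k$. Because each $I_{F_j}$ is a left ideal, $tF_j\subset I_{F_j}$ for $j\le k$. Hence the first $k$ factors of $t_*m_l$ equal $\delta_o$. Using $(\sqrt u-\sqrt v)^2\le|u-v|$, we obtain
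$$\|T(t)w_l-w_k\|^2\le\|t_*m_l-m_k\|\le\sum_{j>k}\|\delta_t*\nu_j-\nu_j\|\le\varepsilon_k^2 .$$
Averaging over $t$ gives (4.2).

**Step 3.** The point $x=w_0$ has the required properties.

*Proof of Step 3.* By (4.2), $\|T(\mu_n)x-w_k\|\le\varepsilon_k$ for $n_k\le n<n_{k+1}$. In the regular case we also have $\|T(\rho_{r(k)})x-w_k\|\le\varepsilon_k+1/k$. This proves the assertions about averages.

Again by (4.2),
$$\|M_nw_k-w_k\|\le\varepsilon_k\qquad(n_k\le n<n_{k+1}),$$
$$\|M_{n_k}w_{k-1}-w_k\|\le\sqrt2\,(1-\alpha_{n_k})+\varepsilon_k\qquad(k\ge1).$$
From (2.1) and (4.1) we get $\|x_{n+1}-w_k\|<1/4$ whenever $n_k\le n<n_{k+1}$. Since the $w_k$ are orthonormal, no subsequence of $\{x_n\}$ is Cauchy. ∎

The next two theorems allow any parameters, including the range $\sup\alpha_n<1$ of [16, Theorem 4.1]. The first follows the familiar plan of tracking a slowly moving curve [11, 3]. Its second case uses cones over such a curve, as in Hundal [12], with the Gaussian kernel used by Bauschke and Tung [5].

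**Theorem 4.2.** *Let $S$ be a countable left amenable semigroup with an unbounded homomorphism $h$ into $([0,\infty),+)$ or into $(\mathbb N,\max)$. For every $\{\alpha_n\}\subset[a,1]$, some Mann sequence with these parameters does not converge strongly.*

*Proof.* Take a left regular sequence $\{\rho_k\}$ from Lemma 2.1.

*Case 1: $h$ is additive.* Translate all the $\rho_k$ on the right by an element $u$ with $h(u)\ge1$, and repeat each sufficiently often. This gives left regular means with $1\le h\le cn^{1/4}$ on $\operatorname{supp}\mu_n$, for some constant $c$.

Let $Q_\tau$ be convolution on $L^1(\mathbb R)$ with the centered normal law of variance $\tau$, and put $T(s)=\widehat{Q_{h(s)}}$. Let $\gamma(y)$ be the square root of the centered normal density of variance $e^y$. Then
$$T(s)\gamma(y)=\gamma\big(y+\log(1+h(s)e^{-y})\big).$$
The curve $\gamma$ is the orbit of a Schwartz function under the unitary dilation group. Hence $\|\gamma(y)\|=1$, $\|\gamma''(y)\|$ is constant, and $\gamma(y)\rightharpoonup0$ as $y\to\infty$.

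For $y_1\ge0$ define
$$y_{n+1}=y_n+\alpha_n\int\log(1+h(s)e^{-y_n})\,d\mu_n(s).$$
Then $e^{y_{n+1}}\ge e^{y_n}\big(1+a\log(1+e^{-y_n})\big)\ge e^{y_n}+a/2$. The vector $M_n\gamma(y_n)$ is an average of values of $\gamma$ whose arguments have mean $y_{n+1}$ and lie in an interval of length $cn^{1/4}e^{-y_n}$. By Taylor's formula,
$$\sum_n\|M_n\gamma(y_n)-\gamma(y_{n+1})\|\le\frac{c^2\|\gamma''(0)\|}{2}\sum_n\frac{n^{1/2}}{(e^{y_1}+a(n-1)/2)^2}<\frac14$$
if $y_1$ is large. With $x_1=\gamma(y_1)$, (2.1) gives $\|x_n-\gamma(y_n)\|<1/4$. A strong limit would have norm both at least $3/4$ and at most $1/4$.

*Case 2: $h(st)=\max\{h(s),h(t)\}$.* By translating $\rho_k$ on the right, we obtain left regular $\theta_k$ such that $h$ has a constant value $l_k$ on $\operatorname{supp}\theta_k$, with $l_1<l_2<\cdots$. Replacing $h(s)$ by $\min\{k:h(s)\le l_k\}$, we may assume that $l_k=k$.

Put $y_k=\sum_{j\le k}1/j$, and choose vectors with $\langle\gamma_j,\gamma_k\rangle=e^{-(y_j-y_k)^2}$. Let $K_k$ be the closed convex cone generated by $\{\gamma_j:j\ge k\}$, and let $R_k=P_{K_k}\cdots P_{K_1}$. The cones decrease, so $R_jR_k=R_{\max\{j,k\}}$. Thus $T(s)=R_{h(s)}$ is an action, and $T(\theta_k)=R_k$.

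The vector $\gamma_{k-1}-e^{-1/k^2}\gamma_k$ is orthogonal to $\gamma_k$ and has nonpositive inner product with every $\gamma_j$, $j\ge k$. Therefore the vectors
$$z_k=\exp\Big(-\sum_{j=2}^kj^{-2}\Big)\gamma_k$$
satisfy $P_{K_k}z_{k-1}=z_k$, and $R_k$ has the constant value $z_k$ on the segment $[z_{k-1},z_k]$. Also $\|z_k-z_{k-1}\|\le1$, $\|z_k\|>1/2$ and $z_k\rightharpoonup0$.

Start at $z_1$. For $k=2,3,\dots$ use $\theta_k$ for $N_k$ consecutive steps, where $(1-a)^{N_k}\le2^{-k-2}$. By nonexpansiveness, the iterate at the end of block $k$ is within $1/8$ of $z_k$. This excludes strong convergence. ∎

For $d\ge1$ let $\Omega=\{1,\dots,d\}\times\mathbb N$. *Houghton's group* $G_d$ consists of the permutations of $\Omega$ that are eventually a translation on each ray $\{i\}\times\mathbb N$. It has the finitary symmetric group as a normal subgroup with quotient $\mathbb Z^{d-1}$, so it is amenable. It is finitely presented for $d\ge3$ [7].

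**Theorem 4.3.** *There are an orthogonal representation of $G_d$ with no nonzero invariant vector and a unit vector $x_1$ with the following property. For every $\{\alpha_n\}\subset[a,1]$ there is a regular sequence of finitely supported means for which (1.1) satisfies $\inf_n\|x_n\|>0$.*

For these means $T(\mu_n)y\to0$ strongly for every $y$, by the mean ergodic theorem. So the failure is caused by the iteration itself. The proof uses an affine action with dense orbits and almost fixed points. Such actions of other groups appear in [9].

*Proof.* Choose real numbers $u_k$ with increments
$$\Delta_k=u_{k+1}-u_k=\pm\frac1{(k+1)\log(k+1)},$$
with signs such that $\limsup u_k=\infty$ and $\liminf u_k=-\infty$. Every open interval then contains $u_k$ for infinitely many $k$, and $\sum k\Delta_k^2<\infty$. Put $p_n(i,k)=u_{\max\{k,n\}}$, and let $G_d$ act on functions by $gq=q\circ g^{-1}$. Norms of differences of functions are taken in $\ell^2(\Omega)$.

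**Step 1.** $\sum_n\|p_{n+1}-p_n\|^2<\infty$, and $\sum_n\|gp_n-p_n\|^2<\infty$ for every $g$.

*Proof of Step 1.* We have $\|p_{n+1}-p_n\|^2=dn\Delta_n^2$. Each $g$ changes second coordinates by at most some integer $D$. By the Cauchy–Schwarz inequality,
$$\|gp_n-p_n\|^2\le d(2D+1)^2\sum_{j\ge n}\Delta_j^2.$$
Now sum over $n$.

In particular, $G_d$ acts by affine isometries on $Y=p_1+\ell^2(\Omega)$, which contains every $p_n$.

**Step 2.** Every orbit in $Y$ is dense.

*Proof of Step 2.* Let $q\in Y$, $\omega_0\in\Omega$, $b\in\mathbb R$ and $r\in\mathbb N$. Every open interval contains $q(\omega)$ for infinitely many $\omega$. Choose distinct $\omega_1,\dots,\omega_r\ne\omega_0$ with
$$|q(\omega_j)-q(\omega_0)-b(r+1-j)/r|<1/r.$$
Let $q'$ be the cyclic rearrangement given by $q'(\omega_j)=q(\omega_{j+1})$, with indices modulo $r+1$. Then $q'\in G_dq$ and
$$\|q'-q-b1_{\{\omega_0\}}\|\le\sqrt{r+1}\,(|b|+2)/r.$$
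Letting $r\to\infty$, we see that every orbit closure is stable under arbitrary changes of one coordinate. Hence it is all of $Y$.

**Step 3.** There is a regular sequence $\{\mu_n\}$ of finitely supported means with the following property. If $s_n$ are independent with laws $(1-\alpha_n)\delta_1+\alpha_n\mu_n$, then the random points $X_1=p_1$, $X_{n+1}=s_nX_n$ have bounded variances.

*Proof of Step 3.* Repeat the terms of a regular sequence from Lemma 2.1 sufficiently often. By Step 1, this gives a regular sequence $\{\nu_n\}$ such that
$$\eta_n=\max\{\|sp_n-p_n\|:s\in\operatorname{supp}\nu_n\}$$
is square summable.

Suppose that $q_n=\mathbb EX_n$ has been defined, and put $\bar q_n=\int sq_n\,d\nu_n(s)$. By Step 2, choose $g_n$ with $\|g_n\bar q_n-p_n\|\le2^{-n}$. Set $\mu_n=\nu_n*\delta_{g_n}*\nu_n$. These means form a regular sequence.

Since $\int sq_n\,d\mu_n(s)=\int sg_n\bar q_n\,d\nu_n(s)$, the numbers $b_n=\|q_n-p_n\|$ satisfy
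$$b_{n+1}\le(1-a)b_n+\eta_n+2^{-n}+\|p_{n+1}-p_n\|.$$
They are therefore square summable.

For $s\in\operatorname{supp}\nu_n$ we have $\|sq_n-\bar q_n\|\le2(b_n+\eta_n)$. Hence, almost surely,
$$\|s_nq_n-p_n\|\le\beta_n:=2b_n+3\eta_n+2^{-n}.$$
Given $s_n$, the vector $s_nX_n-s_nq_n$ has mean zero, and its norm is $\|X_n-q_n\|$. Thus
$$\operatorname{Var}X_{n+1}=\operatorname{Var}X_n+\operatorname{Var}(s_nq_n)\le\operatorname{Var}X_n+\beta_n^2 .$$
All the variances are at most $B=\sum\beta_n^2<\infty$.

**Step 4.** The required representation exists.

*Proof of Step 4.* Let $H$ be the closed span of vectors $\Phi(q)$, $q\in Y$, with
$$\langle\Phi(q),\Phi(q')\rangle=\exp(-\|q-q'\|^2).$$
Define an orthogonal representation by $T(g)\Phi(q)=\Phi(gq)$. By Step 2 there are $h_j$ with $\|h_jp_1-p_1\|\to\infty$. Then $T(h_j)\to0$ weakly, so no nonzero vector is invariant.

The Mann sequence starting at $\Phi(p_1)$ is $x_n=\mathbb E\Phi(X_n)$. If $X_n'$ is an independent copy of $X_n$, Jensen's inequality gives
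$$\|x_n\|^2=\mathbb E\exp(-\|X_n-X_n'\|^2)\ge\exp(-2B).\qquad∎$$

## 5. Applications

We first determine when the nonlinear ergodic theorem holds in norm.

**Corollary 5.1.** *For a countable amenable semigroup $S$, the following are equivalent.*

(i) *$S$ has a minimal left ideal.*

(ii) *For every regular sequence of means, $\{T(\mu_n)x\}$ converges strongly for all actions and all $x$.*

(iii) *The same holds for at least one regular sequence of probability measures on $S$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), Lemma 2.1 gives (ii)⇒(iii), and Theorem 4.1 gives (iii)⇒(i). ∎

**Corollary 5.2.** *Let $S$ be countable and left amenable. Assume that it is commutative, right cancellative, von Neumann regular or periodic. Then $S$ has the strong Mann property if and only if it has a left ideal which is a non-flabby group.*

*Proof.* A left ideal which is a group is minimal. By Theorems 3.2 and 4.1, it remains to check that any minimal left ideal $L$ contains an idempotent. A minimal ideal of a commutative semigroup is a group. In a von Neumann regular or periodic semigroup, every left ideal contains an idempotent. In the right cancellative case, take $s\in L$. Since $Ls=L$, there is $u\in L$ with $us=s$, and then $u^2=u$. ∎

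In a cancellative semigroup an idempotent is an identity. Hence a countable cancellative amenable semigroup satisfies the conditions of Corollary 5.1 exactly when it is a group. By Lemma 3.3, a countable left amenable subsemigroup of a virtually solvable group has the strong Mann property exactly when it is a group. Theorems 3.2 and 4.3 show that $G_3$ is a finitely presented amenable flabby group.

**Corollary 5.3.** *Let $S$ be a countable commutative semigroup, and fix $\{\alpha_n\}\subset[a,1]$. All Mann sequences with these parameters converge strongly, for all actions, if and only if $S$ has a minimal ideal.*

*Proof.* Sufficiency follows from Theorem 3.2 and Lemma 3.3. Suppose that $S$ has no minimal ideal. We construct a homomorphism as in Theorem 4.2. Divisibility is taken in $S^1$.

Assume first that there is $u\in S$ such that every element divides a power of $u$. If $u^{m+1}$ divided $u^m$, then $u^m$ would belong to every ideal, and would generate a minimal one. So Lemma 2.4 gives an additive homomorphism $h$ with $h(u)=1$. It is finite valued and unbounded.

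Otherwise, enumerate $S$ as $s_1,s_2,\dots$, and let $h(s)$ be the least $k$ such that $s$ divides a power of $s_1\cdots s_k$. Then $h$ is unbounded and $h(st)=\max\{h(s),h(t)\}$. ∎

Finally, we restore the variational inequalities and equilibrium problems. The scheme of [16, Theorem 4.1] has the form
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(\mu_n)W_nx_n,\qquad\alpha_n\in[a,b]\subset(0,1).\tag{5.1}$$
Here $W_n:H\to C$ is a composition of equilibrium resolvents and mappings $P_C(I-\lambda_{k,n}A_k)$. It is nonexpansive and fixes every point of the common solution set $\Sigma$ of those problems. That theorem gives weak convergence to a common fixed point lying in $\Sigma$.

**Corollary 5.4.** *Under the hypotheses of [16, Theorem 4.1], with means on $\ell^\infty(S)$, suppose that $S$ has the strong Mann property and that some common fixed point $p$ is an interior point of $\Sigma$ in $H$. Then (5.1) converges strongly.*

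*Proof.* We use Moreau's interior point argument [14]. Put $v_n=W_nx_n$, and let $\Sigma$ contain the closed ball of radius $r>0$ about $p$. For every unit vector $u$ we have $\|v_n-p-ru\|\le\|x_n-p-ru\|$. Squaring and optimizing over $u$ gives
$$2r\|x_n-v_n\|\le\|x_n-p\|^2-\|v_n-p\|^2\le a^{-1}\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big).$$
Thus $\sum\|x_n-v_n\|<\infty$, and consequently $\sum\|v_{n+1}-M_nv_n\|<\infty$.

By (2.1), the uniform distance between $\{v_n\}_{n\ge m}$ and the Mann sequence started from $v_m$ at time $m$ tends to $0$ as $m\to\infty$. Each of these Mann sequences converges strongly. Hence $\{v_n\}$ and $\{x_n\}$ are Cauchy. ∎

**Remark 5.5.** Corollary 5.1 covers all countable amenable semigroups. For the Mann iteration, two cases remain open here. We have not treated minimal left ideals without idempotents. For noncommutative semigroups, we also do not know whether the necessary conditions in Theorems 3.2 and 4.1 remain necessary when only parameters with $\sup\alpha_n<1$ are allowed. Theorems 4.2 and 4.3 give counterexamples in that range for the semigroups they cover.
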